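# A Short Proof of the Joint Sampling Result for Inverse Gamma Stochastic Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main result of León-González (2019). In the inverse gamma stochastic volatility model with normal errors and $n>1$ degrees of freedom, conditioning on certain beta and hypergeometric auxiliary variables allows all the volatilities to be drawn jointly from gamma and shifted Poisson distributions, and to be integrated out in closed form. The original proof eliminates the latent variables one at a time. We observe instead that the prior and the conditional posterior belong to the same family of Markov chains. The whole result then follows by multiplying three densities, with no gamma integral or Poisson series to evaluate. The proof also covers the generalized inverse gamma model, conditionally on its mixing variables.

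JEL: C11, C15

Keywords: Gibbs Sampling, Data Augmentation, Autoregressive Gamma Process, Conjugacy.

## 1 Introduction

Volatilities are usually persistent, so posterior simulators that update them one period at a time tend to mix slowly. For the log-normal model, Kim et al. (1998) addressed this problem with a mixture approximation whose indicators make it possible to draw the whole volatility path at once. León-González (2019) obtained an exact counterpart for models in which the inverse volatility is an autoregressive gamma process (Gourieroux and Jasiak (2006)). His main result, Proposition 3, gives the conditional distributions of a sampler called the m-Gibbs.[^1] Its proof integrates out the last precision, sums out the last latent count, and repeats both operations for the preceding period, rewriting the remaining joint density along the way. The other periods are left to analogous calculations. We know of no other proof of this result.

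Other authors have studied exact inference for hidden gamma processes. With Poisson observations, the filtering and smoothing distributions are finite mixtures of gammas (Chaleyat-Maurel and Genon-Catalot (2006), Papaspiliopoulos and Ruggiero (2014), Kon Kam King et al. (2020)). Creal (2017) filters the latent counts, and Bassetti et al. (2026) extend such results to generalized Poisson counts. León-González and Majoni (2024) derive an analytic likelihood for the inverse gamma model. In a related literature on count data, Schein et al. (2016) sample a different gamma chain by passing auxiliary counts backwards in time, and Schein et al. (2019) give single-site conditionals for Poisson-gamma chains.

The aim of this paper is to prove León-González's result, under its original assumptions, from a single identity. We write down the density of a Poisson-gamma chain with time-varying parameters and shifted counts. The prior is one such chain. Multiplying its density by the likelihood and by the density of the auxiliary variables gives a constant times the density of another such chain. The second chain is therefore the conditional posterior, and the constant is the integrated likelihood.

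Our argument differs from the original in two ways. First, it treats all periods at once, so there are no intermediate marginal densities to compute. Second, it shows where the recursion in the result comes from, and that the resulting scale parameters are positive, a point the original leaves implicit. The model, the auxiliary variables and the statement are due to León-González, and the cancellation of gamma functions that we use also occurs in his equations (30) and (33). Reading off an integrated likelihood from a normalized posterior is a standard device (Besag (1989), Chib (1995)).

Section 2 sets out the model and the family of chains, Section 3 states the result, and Section 4 concludes. The proof is in the appendix.

[^1]: Proposition and equation numbers of that paper refer to its March 2018 version.

## 2 Models

We write $G(\alpha,s)$ for the gamma distribution with shape $\alpha$ and scale $s$, $B(\cdot,\cdot)$ for the beta, $P(\lambda)$ for the Poisson, and $SP(\lambda,d)$ for the distribution of $d$ plus a $P(\lambda)$ variable. Throughout, $0^0=1$.

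### 2.1 The Autoregressive Gamma Process (ARG) and its Flexible Tail Version (FTARG)

Let $T\ge2$ and $\Theta=(n,\theta^2,\rho^2)$, with $n>1$, $\theta^2>0$ and $\rho^2\ge0$. Given positive numbers $\widetilde T_1,\dots,\widetilde T_T$, put $\widetilde\rho_t^2=\widetilde T_t\rho^2$ and $\widetilde\theta_t^2=\widetilde T_t\theta^2$, and assume that $\widetilde\rho_1^2<1$. The precisions $k=(k_1,\dots,k_T)$ and the latent counts $h=(h_2,\dots,h_T)$ are generated in the order $k_1,h_2,k_2,\dots,h_T,k_T$ by

$$
k_1\sim G\Big(\frac n2,\frac{2\widetilde\theta_1^2}{1-\widetilde\rho_1^2}\Big),\qquad
h_t\sim P(\lambda_t),\qquad
k_t\sim G\Big(\frac n2+h_t,\,2\widetilde\theta_t^2\Big),\qquad
\lambda_t=\frac{\widetilde\rho_t^2k_{t-1}}{2\widetilde\theta_t^2}. \tag{1}
$$

The observations $Y=(y_1,\dots,y_T)$ follow $y_t=x_t\beta+k_t^{-1/2}e_t$, with independent standard normal errors $e_t$. With $r_t^2=(y_t-x_t\beta)^2$, the likelihood is

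$$
L(Y|k,\beta)=(2\pi)^{-T/2}\prod_{t=1}^T k_t^{1/2}\,e^{-r_t^2k_t/2}. \tag{2}
$$

The ARG model has $\widetilde T_t=1$ for all $t$. The FTARG, or generalized inverse gamma, model has $\widetilde T_1=1/2$ and beta distributed mixing variables $\widetilde T_2,\dots,\widetilde T_T$. As in the original result, everything below is conditional on these variables, so both models are treated together. We denote by $p(\Theta)$ the prior of $\Theta$ given $\beta$ and the $\widetilde T_t$.

### 2.2 Shifted Poisson-Gamma Chains

The Poisson-gamma construction in (1) is well known (Pitt et al. (2002), Gourieroux and Jasiak (2006)). We need it with more general parameters: shapes $\alpha_t>0$, rates $b_t>0$, intensities $c_t\ge0$ and integer shifts $d_t\ge0$. At the two ends we always set

$$
h_1=d_1=c_1=0,\qquad h_{T+1}=d_{T+1}=c_{T+1}=0 .
$$

The chain with these parameters generates $k_1,h_2,k_2,\dots,h_T,k_T$ successively from

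$$
h_t\sim SP(c_tk_{t-1},d_t),\qquad k_t\sim G(\alpha_t+h_t,\,1/b_t). \tag{3}
$$

Period $t$ contributes to the joint density the factor

$$
\frac{(c_tk_{t-1})^{h_t-d_t}e^{-c_tk_{t-1}}}{(h_t-d_t)!}\cdot
\frac{b_t^{\alpha_t+h_t}\,k_t^{\alpha_t+h_t-1}e^{-b_tk_t}}{\Gamma(\alpha_t+h_t)},
$$

with the first fraction absent when $t=1$. Moving the terms in $k_{t-1}$ to period $t-1$, we find that the density of the chain is

$$
\prod_{t=1}^T b_t^{\alpha_t+d_t}\;
\frac{(b_tc_t)^{h_t-d_t}\;k_t^{(\alpha_t-d_{t+1})+h_t+h_{t+1}-1}\;e^{-(b_t+c_{t+1})k_t}}{(h_t-d_t)!\;\Gamma(\alpha_t+h_t)} \tag{4}
$$

if $h_t\ge d_t$ for all $t$, and zero otherwise.

## 3 Computation by Gibbs Sampling

### 3.1 The Auxiliary Variables

León-González augments the model with $m=(m_2,\dots,m_T)$ and $d=(d_2,\dots,d_T)$, which are independent of each other given $(Y,k,h,\Theta,\beta)$. The $m_t$ are drawn independently from

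$$
m_t\,|\,h_t\sim B\Big(\frac{n-1}2+h_t,\ \frac12\Big), \tag{5}
$$

and we put $m_1=1$. The $d_t$ are drawn backwards, starting from $d_{T+1}=0$, with hypergeometric probabilities

$$
\Pr(d_t=s\,|\,h_t,d_{t+1})=
\frac{\dbinom{h_t}{s}\dbinom{\frac{n-1}2+d_{t+1}}{1+d_{t+1}-s}}{\dbinom{\frac{n-1}2+h_t+d_{t+1}}{1+d_{t+1}}},
\qquad 0\le s\le\min(h_t,\,1+d_{t+1}). \tag{6}
$$

Here $\binom xj=x(x-1)\cdots(x-j+1)/j!$, which equals $\Gamma(x+1)/(j!\,\Gamma(x-j+1))$ when $x>j-1$. The probabilities in (6) are positive because $n>1$. They add up to one by Vandermonde's identity $\sum_s\binom xs\binom z{j-s}=\binom{x+z}j$, which holds for all real $x$ and $z$.

### 3.2 The Conditional Posteriors

One iteration of his sampler has four steps.

**The m-Gibbs**

- Update $\Theta$ given $(m,d,\beta)$ by a Metropolis step, with $(k,h)$ integrated out.
- Draw the whole of $(k,h)$ given $(m,d,\Theta,\beta)$.
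- Draw $(m,d)$ given $(k,h,\Theta,\beta)$.
- Draw $\beta$ given $(k,h,\Theta)$, as in a weighted linear regression.

The next proposition supplies the distributions for the first three steps.

**Proposition 1** (León-González (2019, Proposition 3)). *Consider the model of Section 2.1, augmented by (5) and (6). Let $0<m_t<1$, and let the $d_t$ be integers with $0\le d_t\le1+d_{t+1}$, for $t=2,\dots,T$. Define*

$$
\widetilde r_t^2=\Big(\frac{1+\widetilde\rho_t^2}{\widetilde\theta_t^2}+r_t^2\Big)^{-1}\ \text{ for }1<t<T,\qquad
\widetilde r_t^2=\Big(\frac{1}{\widetilde\theta_t^2}+r_t^2\Big)^{-1}\ \text{ for }t=1,T,
$$

$$
\widehat r_T^2=\widetilde r_T^2,\qquad
\widehat r_t^2=\Big(\frac1{\widetilde r_t^2}-m_{t+1}\frac{\widetilde\rho_{t+1}^2}{\widetilde\theta_{t+1}^4}\,\widehat r_{t+1}^2\Big)^{-1}\ \text{ for }t<T,\qquad
\widehat\lambda_t=\lambda_t\frac{m_t\widehat r_t^2}{\widetilde\theta_t^2}. \tag{7}
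$$

*Then every $\widehat r_t^2$ is positive and finite, and the following statements hold.*

*(a) Given $(Y,k,h,d,\Theta,\beta)$, the $m_t$ are independent with distributions (5). Given $(Y,k,h,m,\Theta,\beta)$, the vector $d$ is distributed according to (6).*

*(b) The conditional posterior of $(k,h)$ is given by*[^2]

$$
\begin{aligned}
k_t\,|\,k_{1:(t-1)},h_{1:t},m,d,\Theta,\beta,Y&\sim G\Big(\frac{n+1}2+h_t+d_{t+1},\ 2\widehat r_t^2\Big), && t=1,\dots,T,\\
h_t\,|\,k_{1:(t-1)},h_{1:(t-1)},m,d,\Theta,\beta,Y&\sim SP(\widehat\lambda_t,d_t), && t=2,\dots,T.
\end{aligned}
$$

*(c) Integrating out $(k,h)$ gives $p(Y,m,d\,|\,\Theta,\beta)=K$, so that $p(\Theta\,|\,Y,m,d,\beta)\propto K\,p(\Theta)$, where*

$$
K=\frac{(1-\widetilde\rho_1^2)^{n/2}}{(2\pi)^{T/2}}
\prod_{t=1}^T f_t\,\big(2\widetilde\theta_t^2\big)^{-n/2}
\Big(\frac{m_t\widetilde\rho_t^2}{4\widetilde\theta_t^4}\Big)^{d_t}
\big(2\widehat r_t^2\big)^{\frac{n+1}2+d_t+d_{t+1}}, \tag{8}
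$$

$$
f_1=\frac{\Gamma(\frac{n+1}2+d_2)}{\Gamma(\frac n2)},\qquad
f_t=\frac{m_t^{(n-3)/2}(1-m_t)^{-1/2}}{\Gamma(\frac12)}\binom{1+d_{t+1}}{d_t}\frac{\Gamma(\frac{n+1}2+d_{t+1})}{\Gamma(\frac{n-1}2+d_t)}\quad\text{for }t\ge2 .
$$

The product $K\,p(\Theta)$ is the kernel in equation (15) of León-González (2019), with its factors regrouped.

The reason for the result can be seen in (4). Apart from a constant and the denominator, that density involves the parameters through three combinations: $\alpha_t-d_{t+1}$, $b_t+c_{t+1}$ and $b_tc_t$. The likelihood adds $1/2$ to the first and $r_t^2/2$ to the second. The auxiliary variables multiply the third by $m_t$, and they replace the old denominator with the one that the new shapes and shifts require. The recursion (7) simply recovers the new rates from the new values of $b_t+c_{t+1}$ and $b_tc_t$.

[^2]: If $\rho=0$, any $d\ne0$ has probability zero, and (b) is of interest only for $d=0$.

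## 4 Conclusions

The m-Gibbs rests on a conjugacy property: conditioning on the data and the auxiliary variables turns one shifted Poisson-gamma chain into another. For $n>1$, this property gives the joint distribution of the volatilities and the integrated likelihood in the same calculation, both for the ARG model and, given its mixing variables, for the FTARG model.

## References

Bassetti, F., Casarin, R., Peruzzi, A. (2026). Generalised Autoregressive Gamma Processes. arXiv:2612.24323.

Besag, J. (1989). A candidate's formula: A curious result in Bayesian prediction. *Biometrika* 76:183.

Chaleyat-Maurel, M., Genon-Catalot, V. (2006). Computable infinite-dimensional filters with applications to discretized diffusion processes. *Stochastic Processes and their Applications* 116:1447–1467.

Chib, S. (1995). Marginal Likelihood from the Gibbs Output. *Journal of the American Statistical Association* 90:1313–1321.

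Creal, D. (2017). A Class of Non-Gaussian State Space Models with Exact Likelihood Inference. *Journal of Business and Economic Statistics* 35:585–597.

Gourieroux, C., Jasiak, J. (2006). Autoregressive Gamma Processes. *Journal of Forecasting* 25:129–152.

Kim, S., Shephard, N., Chib, S. (1998). Stochastic Volatility: Likelihood Inference and Comparison with ARCH Models. *The Review of Economic Studies* 65:361–393.

Kon Kam King, G., Papaspiliopoulos, O., Ruggiero, M. (2020). Exact inference for a class of non-linear hidden Markov models on general state spaces. arXiv:2006.03452.

León-González, R. (2019). Efficient Bayesian inference in generalized inverse gamma processes for stochastic volatility. *Econometric Reviews* 38:899–920. March 2018 version: GRIPS Discussion Paper 17-16.

León-González, R., Majoni, B. (2024). Exact Likelihood for Inverse Gamma Stochastic Volatility Models. GRIPS Discussion Paper 24-3.

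Papaspiliopoulos, O., Ruggiero, M. (2014). Optimal filtering and the dual process. *Bernoulli* 20:1999–2019.

Pitt, M.K., Chatfield, C., Walker, S.G. (2002). Constructing first order stationary autoregressive models via latent processes. *Scandinavian Journal of Statistics* 29:657–663.

Schein, A., Linderman, S.W., Zhou, M., Blei, D.M., Wallach, H. (2019). Poisson-Randomized Gamma Dynamical Systems. arXiv:1910.12991.

Schein, A., Zhou, M., Wallach, H. (2016). Poisson-Gamma Dynamical Systems. *Advances in Neural Information Processing Systems* 29. arXiv:1701.05573.

## Appendix

### Proof of Proposition 1

Part (a) holds by the construction of $m$ and $d$. For the rest, fix $(Y,m,d,\Theta,\beta)$.

*The two chains.* The prior (1) is the chain (3) with shapes $n/2$, zero shifts, and

$$
b_1=\frac{1-\widetilde\rho_1^2}{2\widetilde\theta_1^2},\qquad
b_t=\frac1{2\widetilde\theta_t^2},\qquad
c_t=\frac{\widetilde\rho_t^2}{2\widetilde\theta_t^2}=\frac{\rho^2}{2\theta^2}\qquad(t=2,\dots,T).
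$$

Let $q(k,h)$ be the density of a second chain, with shifts $d_t$ and with parameters defined backwards from $\widehat c_{T+1}=0$ by

$$
\widehat\alpha_t-d_{t+1}=\frac n2+\frac12,\qquad
\widehat b_t+\widehat c_{t+1}=b_t+c_{t+1}+\frac{r_t^2}2,\qquad
\widehat b_t\widehat c_t=m_tb_tc_t. \tag{9}
$$

These parameters are admissible: if $\widehat c_{t+1}\le c_{t+1}$, as is the case for $t=T$, then $\widehat b_t\ge b_t>0$ and hence $0\le\widehat c_t\le c_t$.

The right side of the second equation in (9) is $1/(2\widetilde r_t^2)$, and $b_tc_t=\widetilde\rho_t^2/(4\widetilde\theta_t^4)$ for $t\ge2$. Substituting the third equation into the second therefore gives the recursion (7), with $\widehat b_t=1/(2\widehat r_t^2)$ and $\widehat c_tk_{t-1}=\widehat\lambda_t$. Thus $0<\widehat r_t^2<\infty$, and $q$ is the distribution described in (b).

*The identity.* By (4), the prior density is

$$
p(k,h|\Theta)=\prod_{t=1}^T b_t^{n/2}\,
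\frac{(b_tc_t)^{h_t}\,k_t^{n/2+h_t+h_{t+1}-1}\,e^{-(b_t+c_{t+1})k_t}}{h_t!\;\Gamma(\frac n2+h_t)}. \tag{10}
$$

Suppose that $h_t\ge d_t$ for all $t$. For $t\ge2$, the densities (5) and (6) are, respectively,

$$
\frac{m_t^{(n-3)/2+h_t}(1-m_t)^{-1/2}}{\Gamma(\frac12)}\,\frac{\Gamma(\frac n2+h_t)}{\Gamma(\frac{n-1}2+h_t)}
\quad\text{and}\quad
\binom{1+d_{t+1}}{d_t}\frac{\Gamma(\widehat\alpha_t)}{\Gamma(\frac{n-1}2+d_t)}\,
\frac{h_t!\;\Gamma(\frac{n-1}2+h_t)}{(h_t-d_t)!\;\Gamma(\widehat\alpha_t+h_t)} .
$$

Their product over $t$ is

$$
p(m,d|h,\Theta)=\prod_{t=1}^T f_t\,m_t^{h_t}\,
\frac{h_t!\;\Gamma(\frac n2+h_t)}{(h_t-d_t)!\;\Gamma(\widehat\alpha_t+h_t)}, \tag{11}
$$

where the factor for $t=1$ equals one by the choice of $f_1$. Now multiply (2), (10) and (11). The numerator of the fraction in (11) cancels the denominator in (10), and (9) gives

$$
\begin{aligned}
p(Y,k,h,m,d\,|\,\Theta,\beta)
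&=(2\pi)^{-T/2}\prod_{t=1}^T f_t\,b_t^{n/2}\,
\frac{(\widehat b_t\widehat c_t)^{h_t}\,k_t^{(\widehat\alpha_t-d_{t+1})+h_t+h_{t+1}-1}\,e^{-(\widehat b_t+\widehat c_{t+1})k_t}}{(h_t-d_t)!\;\Gamma(\widehat\alpha_t+h_t)}\\[4pt]
&=\Bigg[(2\pi)^{-T/2}\prod_{t=1}^T\frac{f_t\,b_t^{n/2}\,(m_tb_tc_t)^{d_t}}{\widehat b_t^{\,\widehat\alpha_t+d_t}}\Bigg]\,q(k,h).
\end{aligned}
$$

The second line is (4) applied to the second chain, and the bracket is the constant $K$ in (8). If $h_t<d_t$ for some $t$, both the joint density and $q$ vanish. Hence, for all $(k,h)$,

$$
p(Y,k,h,m,d\,|\,\Theta,\beta)=K\,q(k,h).
$$

Since $q$ is a probability density and $K$ does not depend on $(k,h)$, the marginal density of $(Y,m,d)$ is $K$ and the conditional density of $(k,h)$ is $q$. This proves (c) and (b). $\blacksquare$
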